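\documentclass[11pt]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\1}{\mathbf{1}}
\DeclareMathOperator{\divv}{div}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}

\title[A threshold in the Fokker-Planck interpolation]{Learning clustering dynamics for rough densities: a threshold at the midpoint of the Fokker-Planck interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

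\begin{abstract}
The Fokker-Planck equations $\partial_t f=(1-\beta)\Delta f-\beta\divv(f\nabla\log\rho)$ interpolate between geometry-based clustering ($\beta=0$) and mean shift ($\beta=1$). In this work we determine for which $\beta\in[0,1)$ they can be learned from i.i.d.\ samples, when $\rho$ is only known to be a bounded, compactly supported density on $\R^d$, $d\geq2$. The dynamics can be estimated consistently for all such $\rho$ if and only if $0<\beta\leq1/2$. The spectral gap, and the spectral bipartition where it is defined, can be estimated if and only if $\beta=1/2$. An explicit Markov chain on the data attains the positive statements. The negative ones apply to all algorithms, hold already for continuous densities on a box, and include the continuum limit of normalized spectral clustering ($\beta=2/3$).

The range $\beta>1/2$ corresponds to diffusion maps with $\alpha<1/2$, and for these we find the exact regularity needed when the density may vanish. For standard compactly supported kernels and bandwidths $\eps\to0$ with $n\eps^{d+1/(1-\alpha)}\gg\log n$, the graph dynamics converge to the Fokker-Planck flow for every compactly supported $C^s$ density if and only if $s\geq1/(1-\alpha)$. For the random walk Laplacian the threshold is Lipschitz continuity.
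\end{abstract}

\maketitle
\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

In this work we ask which mixtures of density-driven and geometry-based clustering can be recovered from data. Craig, Garc\'ia Trillos and Slep\v cev \cite{CGS} placed spectral clustering and mean shift in one family of Markov chains on data graphs, with formal continuum limit
\begin{equation}\label{eq:FP}
\partial_t f=(1-\beta)\Delta f-\beta\divv(f\nabla\log\rho).
\end{equation}
Here $\rho$ is the data density. At $\beta=0$ only the shape of its support matters, and at $\beta=1$ mass follows the mean shift flow. They observed that the diffusion maps of \cite{CL}, with the extended range $\alpha\in(-\infty,1]$, sweep out the same equations, and their experiments favor intermediate values of $\beta$.

The clusters of \eqref{eq:FP} are decided where $\rho$ is small, which is where the data say least. Consistency theorems for graph Laplacians usually set this difficulty aside by assuming that $\rho$ is regular and bounded below on a regular support. Under such assumptions all $\beta<1$ behave alike, and choosing $\beta$ looks like a pure modeling decision. We show that without them the interpolation has a statistical phase transition at its midpoint.

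\subsection{Fokker-Planck dynamics for general densities}

Throughout, $d\geq2$, and $\D$ is the class of bounded, compactly supported probability densities on $\R^d$. The data $X_1,X_2,\dots$ are i.i.d.\ with law $\mu=\rho\,dx$, where $\rho\in\D$. For $\beta\in[0,1)$ we set
\[
q:=\frac{\beta}{1-\beta},\qquad \omega:=\rho^q\,dx,\qquad\text{with }\rho^0:=\1_{\{\rho>0\}}.
\]
The measure $\omega$ is invariant for \eqref{eq:FP}, and the matching diffusion map has $q=2(1-\alpha)$. We exclude $\beta=1$, where the flow is not defined for general $\rho$.

We interpret \eqref{eq:FP} through the standard Sobolev energy of the measure $\omega$; see \cite{BBS,Zhikov}, and \cite{LPR} for its agreement with the Cheeger energy. Let $\mathcal G$ be the closure of $\{(\psi,\nabla\psi):\psi\in C_c^\infty(\R^d)\}$ in $L^2(\omega)\times L^2(\omega;\R^d)$, and put
\[
\E(u):=\min\Big\{\int|V|^2d\omega:\ (u,V)\in\mathcal G\Big\},
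\]
with value $+\infty$ if there is no such $V$. The minimizer depends linearly on $u$, and $\E$ is a closed quadratic form. It is Markovian, since smooth contractions reduce $|\nabla\psi|$. Let $L\geq0$ be its self-adjoint operator and $P_t:=e^{-tL}$. If $\rho$ is smooth and positive on the closure of a smooth domain and zero outside, then $-L=\Delta+q\nabla\log\rho\cdot\nabla$ with no-flux boundary conditions. Up to the time change $t\mapsto(1-\beta)t$, the number $P_tg(x)$ is then the integral of $g$ against the solution of \eqref{eq:FP} started at $\delta_x$. That solution is the continuum version of the embedding used for clustering in \cite{CGS}.

Let $0=\lambda_1\leq\lambda_2\leq\cdots$ be the min-max values of $L$. We call $\lambda_2$ the \emph{spectral gap}. If $\lambda_2<\lambda_3$, there is a unit vector $\phi$ orthogonal to the constants with $L\phi=\lambda_2\phi$, unique up to sign. We call $\sign\phi$ the \emph{spectral bipartition}.

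\begin{definition}\label{def:learn}
Fix $\beta$ and a class $\mathcal C\subseteq\D$. An estimator is any measurable, possibly randomized, function of $X_1,\dots,X_n$. The limits below are in probability.
\begin{enumerate}[label=(\roman*)]
\item The \emph{dynamics are learnable} on $\mathcal C$ if for every $t>0$ and $g\in C_c(\R^d)$ there are estimators $\hat u\in\R^n$ with $\frac1n\sum_i|\hat u_i-P_tg(X_i)|^2\to0$ for all $\rho\in\mathcal C$.
\item The \emph{spectral gap is learnable} on $\mathcal C$ if there are estimators with $\hat\lambda\to\lambda_2$ for all $\rho\in\mathcal C$.
\item The \emph{spectral bipartition is learnable} on $\mathcal C$ if there are estimators $\hat y\in\{-1,1\}^n$ with $\min_\pm\frac1n\#\{i:\pm\hat y_i\phi(X_i)<0\}\to0$ for all $\rho\in\mathcal C$ with $\lambda_2<\lambda_3$.
\end{enumerate}
\end{definition}

No rate and no uniformity in $\rho$ are required. This is universal consistency in the sense of Stone \cite{Stone}.

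\subsection{Main results}

\begin{theorem}\label{thm:main}
Let $d\geq2$ and $\beta\in[0,1)$. On the class $\D$:
\begin{enumerate}[label=(\roman*)]
\item the dynamics are learnable if and only if $0<\beta\leq1/2$;
\item the spectral gap is learnable if and only if $\beta=1/2$;
\item the spectral bipartition is learnable if and only if $\beta=1/2$.
\end{enumerate}
All the negative statements hold already on the densities that are supported in the box $\Omega:=[-1,1]\times[-2,2]\times[0,1]^{d-2}$ and continuous on it.
\end{theorem}

In particular, the continuum targets of two classical methods cannot be learned on $\D$ by any algorithm: the density-free diffusion map ($\alpha=1$, $\beta=0$) and normalized spectral clustering ($\alpha=0$, $\beta=2/3$). No data-driven bandwidth or regularization can change this.

The threshold comes from convexity. A finite sample cannot tell a region of constant density $\theta$ from one where the density is $1$ on a very fine set of volume fraction $\theta$. The mean of $\rho^q$ is $\theta^q$ in the first case and $\theta$ in the second. For $q>1$, unseen structure can therefore add conductance, and an apparent valley may not be one. For $0<q<1$, it can only lower the mean of $\rho^q$. This is harmless for the dynamics, but it can remove the mass of an apparent small cluster and so change the spectrum.

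Our second result identifies what the diffusion maps themselves need beyond the threshold. Let $\eta:[0,\infty)\to[0,\infty)$ be nonincreasing, continuous at $0$ and zero on $(1,\infty)$, with $\int\eta(|z|)dz=1$. Let $\sigma:=\int z_1^2\eta(|z|)dz$. Set $w_{ii}:=0$, and for $i\neq j$ define
\begin{equation}\label{eq:DM}
w_{ij}:=\frac1{\eps^d}\eta\Big(\frac{|X_i-X_j|}{\eps}\Big),\quad d_i:=\frac1n\sum_lw_{il},\quad c_{ij}:=\frac{w_{ij}}{n^2(d_id_j)^\alpha},\quad Q^{rw}_\alpha(i,j):=\frac{2}{\sigma\eps^2}\frac{c_{ij}}{\sum_lc_{il}}.
\end{equation}
Here $c_{ij}=0$ when $w_{ij}=0$, isolated vertices do not move, and the diagonal of $Q_\alpha^{rw}$ makes its rows sum to zero. This is the weighted diffusion rate matrix of \cite{CGS}. We use deterministic bandwidths with
\begin{equation}\label{eq:BW}
\eps_n\to0,\qquad \frac{n\,\eps_n^{\,d+2/q}}{\log n}\to\infty .
\end{equation}
We say that matrices $Q_n$ \emph{converge to the Fokker-Planck flow} if, for every $t>0$ and $g\in C_c(\R^d)$,
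\begin{equation}\label{eq:conv}
\frac1n\sum_{i=1}^n\big|(e^{tQ_n}g)_i-P_tg(X_i)\big|^2\to0\quad\text{almost surely},
\end{equation}
where $g$ is identified with $(g(X_i))_i$. We write $C^s$ for $C^{k,s-k}(\R^d)$ with $k<s\leq k+1$, so that $s=1$ means Lipschitz.

\begin{theorem}\label{thm:holder}
Let $d\geq2$, $\alpha<1/2$ and $q=2(1-\alpha)$. Let $\eta$ be as above and let $(\eps_n)$ satisfy \eqref{eq:BW}.
\begin{enumerate}[label=(\roman*)]
\item If $s\geq1/(1-\alpha)$, then $Q^{rw}_\alpha$ converges to the Fokker-Planck flow for every $\rho\in\D\cap C^s$.
\item If $0<s<1/(1-\alpha)$, there are $\rho\in\D\cap C^s$ (depending on $(\eps_n)$), $t>0$ and $g\in C_c(\R^d)$ for which \eqref{eq:conv} fails, even in probability.
\end{enumerate}
\end{theorem}

Part (i) assumes no lower bound on $\rho$ and nothing about the geometry of $\{\rho>0\}$.

\subsection{Related work}

Spectral convergence with vanishing bandwidth is known for densities bounded below on regular domains and manifolds \cite{BIK,GTS,GGHS,CGT}, and for Lipschitz densities bounded below on unions of manifolds \cite{BS}. The works \cite{vLBB,Divol} allow much more general distributions, but compare the graph with a nonlocal operator at the same bandwidth. The relation of $\alpha=1/2$ to Langevin dynamics goes back to \cite{NLCK}. The effect of the exponent on the quality of population clusters is studied in \cite{HHOS,CMWW}. We are not aware of an earlier classification of the exponents by learnability, or of a sharp regularity threshold for vanishing densities.

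Several of our tools are borrowed. The diagonal argument of section \ref{sec:neg} is of a classical type \cite{LS,DP}, and the role of semicontinuity in nonparametric inference was emphasized in \cite{Donoho}. The perforated layers used there are thick Neumann sieves \cite{DV}. The criterion in section \ref{sec:crit} is a form of Mosco convergence on varying spaces \cite{KS}. The interpolation kernel in section \ref{sec:holderpos} comes from \cite{BIK,GGHS}. The chain in section \ref{sec:pos} is a reweighted Gaussian Gibbs sampler, as in the proximal sampler of \cite{LST}. Similar two-step kernels appear in \cite{CH}, and its regularization follows the idea of \cite{QR}.

\subsection{Outline}

Section \ref{sec:crit} gives a criterion for \eqref{eq:conv}. In section \ref{sec:pos} we construct graph dynamics that prove the positive half of Theorem \ref{thm:main}. Section \ref{sec:neg} proves the negative half, using a version of the blue sky problem of \cite{CGS}. Section \ref{sec:holder} proves Theorem \ref{thm:holder}.

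\section{A convergence criterion for dynamics on graphs}\label{sec:crit}

Let $q>0$ and assume \eqref{eq:BW}. With $K_n:=n\eps^{d+2/q}/\log n$, put $\delta:=\eps K_n^{-1/(3d)}$ and $b:=\eps^{2/q}K_n^{-1/3}$. Then
\begin{equation}\label{eq:scales}
\frac\delta\eps\to0,\qquad \frac{b^q}{\eps^2}\to0,\qquad \kappa:=\frac{8\log n}{n\delta^db}\to0 .
\end{equation}
We partition $\R^d$ into cubes of side $\delta$, called \emph{cells}, and write $\mu_n$ for the empirical measure.

\begin{lemma}\label{lem:cells}
Let $\rho\in\D$. Almost surely, for all large $n$ and all cells $A$,
\begin{equation}\label{eq:cells}
\mu(A)\leq(1+\kappa)\mu_n(A)+b\delta^d,\qquad \mu_n(A)\leq(1+\kappa)\mu(A)+b\delta^d .
\end{equation}
\end{lemma}

\begin{proof}
Let $N$ be binomial with mean $np$, and let $\kappa\leq1$. The bound $\Ex e^{\lambda N}\leq\exp(np(e^\lambda-1))$ gives $\Ex e^{\kappa(N-(1+\kappa)np)}\leq1$ and $\Ex e^{\frac\kappa2(np-(1+\kappa)N)}\leq1$. Each inequality in \eqref{eq:cells} thus fails with probability at most $e^{-\kappa n\delta^db/2}=n^{-4}$. Only $O(\delta^{-d})=o(n)$ cells meet the support, so the Borel-Cantelli lemma applies.
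\end{proof}

In sections \ref{sec:pos} and \ref{sec:holder} we work on this event.

Let $m_1,\dots,m_n\geq0$. Let $Q_n$ have nonnegative off-diagonal entries and nonpositive row sums, with $m_iQ_n(i,j)=m_jQ_n(j,i)$. We write
\[
\omega_n:=\sum_im_i\delta_{X_i},\qquad\langle u,u'\rangle_n:=\sum_im_iu_iu_i',\qquad \E_n(u):=-\langle u,Q_nu\rangle_n .
\]
For $u\in\R^n$, let $\bar u$ be the function equal on each cell $A$ to the $\omega_n$-average of $u$ over $A$, and to $0$ if $\omega_n(A)=0$.

\begin{proposition}\label{prop:crit}
Suppose that the following hold almost surely.
\begin{enumerate}[label=(\Alph*)]
\item $\sum_A|\omega_n(A)-\omega(A)|\to0$.
\item $\limsup_n\E_n(\psi)\leq\int|\nabla\psi|^2d\omega$ for every $\psi\in C_c^\infty(\R^d)$.
\item If $\|u_n\|_\infty$ and $\E_n(u_n)$ are bounded, there are $v_n$ with $\|v_n-\bar u_n\|_{L^2(\omega)}\to0$ and $\E(v_n)\leq\E_n(u_n)+o(1)$.
\item For every $h>0$ there is $c_h>0$ such that, for large $n$, $m_i\geq c_h/n$ whenever $\rho(X_i)\geq h$.
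\end{enumerate}
Then $Q_n$ converges to the Fokker-Planck flow.
\end{proposition}

\begin{proof}
Fix $g\in C_c(\R^d)$ and $z>0$. We have
\begin{equation}\label{eq:res}
\langle g,(I-zQ_n)^{-1}g\rangle_n=\max_u\big\{2\langle g,u\rangle_n-\|u\|_n^2-z\E_n(u)\big\}.
\end{equation}
The same formula holds for $\langle g,(I+zL)^{-1}g\rangle_\omega$. By the definition of $\E$, its value is unchanged if we take the supremum over smooth $\psi$ with energy $\int|\nabla\psi|^2d\omega$. So (A) and (B) show that the lower limit of \eqref{eq:res} is at least $\langle g,(I+zL)^{-1}g\rangle_\omega$.

The maximizer $u_n=(I-zQ_n)^{-1}g$ satisfies $\|u_n\|_\infty\leq\|g\|_\infty$ and $z\E_n(u_n)\leq\|g\|_n^2$. By (A), uniform continuity of $g$ and Jensen's inequality,
\[
\langle g,u_n\rangle_n=\langle g,\bar u_n\rangle_\omega+o(1),\qquad\|\bar u_n\|_\omega^2\leq\|u_n\|_n^2+o(1).
\]
Using $v_n$ from (C) as a competitor in the continuum formula gives the matching upper limit.

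The functions $\lambda\mapsto(1+z\lambda)^{-1}$, $z>0$, span a dense subspace of $C_0([0,\infty))$. By the spectral theorem and polarization, $\langle\psi,e^{tQ_n}g\rangle_n\to\langle\psi,P_tg\rangle_\omega$ for all $\psi,g\in C_c$ and $t>0$. Expanding the square gives $\|e^{tQ_n}g-\psi\|_n\to\|P_tg-\psi\|_\omega$.

Take $|\psi|\leq\|g\|_\infty$. By (D) and the law of large numbers, the upper limit of the sum in \eqref{eq:conv} is at most
\[
2c_h^{-1}\|P_tg-\psi\|_\omega^2+8\|g\|_\infty^2\,\mu(\{\rho<h\})+2\|P_tg-\psi\|_\mu^2 .
\]
Let $\psi\to P_tg$ in $L^2(\omega+\mu)$, and then let $h\to0$.
\end{proof}

\section{Fokker-Planck equations on graphs up to the midpoint}\label{sec:pos}

\subsection{A noisy mean shift chain}

Let $0<q\leq1$. Let $\rho_n$ be the histogram equal to $\mu_n(A)/\delta^d$ on each cell $A$, and let $\Gamma_\eps$ be the density of $N(0,\eps^2I)$. Set
\[
m_i:=\frac1n\rho_n(X_i)^{q-1},\qquad H:=\Gamma_\eps*\omega_n,\qquad\tau:=b^q,
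\]
and define
\begin{equation}\label{eq:chain}
K(i,j):=m_j\int\frac{\Gamma_\eps(z-X_i)\Gamma_\eps(z-X_j)}{H(z)+\tau}\,dz,\qquad Q_n:=\frac{K-I}{\eps^2}.
\end{equation}
One step of $K$ adds Gaussian noise to $X_i$, reaching a point $z$. The walker is killed there with probability $\tau/(H(z)+\tau)$. Otherwise it jumps to a data point, and the mean of its destination is the mean shift iterate $z+\eps^2\nabla\log H(z)$.

\begin{theorem}\label{thm:pos}
Let $0<\beta\leq1/2$, assume \eqref{eq:BW}, and let $\rho\in\D$. Then \eqref{eq:chain} converges to the Fokker-Planck flow. If $\beta=1/2$, the following also hold almost surely.
\begin{enumerate}[label=(\roman*)]
\item For every $k$, the $k$-th eigenvalue $\lambda_k^n$ of $-Q_n$ converges to $\lambda_k$.
\item Suppose $\lambda_2<\lambda_3$. Let $\phi_n$ be a unit vector orthogonal to the constants in the span of the first two eigenvectors of $-Q_n$. Then $\min_\pm\|\phi_n\pm\phi\|_n\to0$.
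\end{enumerate}
\end{theorem}

This gives the positive half of Theorem \ref{thm:main}. For the bipartition take $\hat y=\sign\phi_n$, with any convention at zero. After choosing the sign of $\phi$, its error is at most $h^{-2}\|\phi_n-\phi\|_n^2+\mu_n(\{0<|\phi|<h\})$ for every $h>0$.

\subsection{Comparison with the continuum energy}

Completing the square pointwise in $z$ shows that
\begin{equation}\label{eq:var}
\eps^2\E_n(u)=\min_f\Big\{\sum_im_i\int|f(z)-u_i|^2\Gamma_\eps(z-X_i)\,dz+\tau\int f^2dz\Big\},
\end{equation}
with minimizer $f_u:=(H+\tau)^{-1}\sum_jm_ju_j\Gamma_\eps(\cdot-X_j)$. Let
\[
v:=\Gamma_\eps*f_u,\qquad e_i:=\int|f_u(z)-u_i|^2\Gamma_\eps(z-X_i)\,dz,\qquad a:=e^{2d\delta^2/\eps^2}.
\]
Then $a\to1$. The function $v$ is smooth, linear in $u$, and bounded by $\|u\|_\infty$.

\begin{lemma}\label{lem:comp}
For every $u\in\R^n$ we have $|v-u_i|^2\leq ae_i$ on the cell of $X_i$, and
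\begin{equation}\label{eq:energy}
\E(v)\leq(1+\kappa)a\,\E_n(u).
\end{equation}
If $q=1$, then also
\begin{equation}\label{eq:norm}
\|u\|_n\leq\sqrt{1+\kappa}\,\|v\|_\omega+\eps\sqrt{2a\,\E_n(u)} .
\end{equation}
\end{lemma}

\begin{proof}
Let $x,y$ lie in one cell. Put $p:=(x-y)/\eps$, let $\xi\sim N(0,I)$, and let $Z:=\exp(p\cdot\xi-|p|^2/2)$. For every $c\in\R$ and unit vector $e$,
\[
v(x)-c=\Ex\big[(f_u(y+\eps\xi)-c)Z\big],\qquad \eps\,e\cdot\nabla v(x)=\Ex\big[(f_u(y+\eps\xi)-c)\,e\cdot(\xi-p)Z\big].
\]
We have $\Ex Z^2=e^{|p|^2}\leq a$ and $\Ex[(e\cdot(\xi-p))^2Z^2]=e^{|p|^2}(1+(e\cdot p)^2)\leq a$. By Cauchy-Schwarz,
\begin{equation}\label{eq:point}
\max\big\{|v(x)-c|^2,\ \eps^2|\nabla v(x)|^2\big\}\leq a\int|f_u(z)-c|^2\Gamma_\eps(z-y)\,dz .
\end{equation}
With $(y,c)=(X_i,u_i)$ the right side is $ae_i$, which proves the first claim. Taking instead $c=0$, integrating in $y$ over the cell and summing, we get
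\begin{equation}\label{eq:floor}
\sum_A\delta^d\sup_A\max\{v^2,\eps^2|\nabla v|^2\}\leq a\int f_u^2\,dz .
\end{equation}

Now we use $q\leq1$. Since $\omega_n(A)=\delta^d\rho_n^q$ on $A$, Jensen's inequality and \eqref{eq:cells} give
\begin{equation}\label{eq:jensen}
\omega(A)\leq\delta^d\big(\mu(A)/\delta^d\big)^q\leq(1+\kappa)\omega_n(A)+\tau\delta^d .
\end{equation}
Multiply by $\sup_A\eps^2|\nabla v|^2$ and sum over $A$. By \eqref{eq:point} and \eqref{eq:floor},
\[
\eps^2\int|\nabla v|^2d\omega\leq(1+\kappa)a\sum_im_ie_i+a\tau\int f_u^2\,dz .
\]
Together with \eqref{eq:var} this proves \eqref{eq:energy}.

If $q=1$, then $\omega_n=\mu_n$ and $\tau=b$. For $X_i\in A$ we have $|u_i|\leq\inf_A|v|+\sqrt{ae_i}$. The second inequality in \eqref{eq:cells} and \eqref{eq:floor} give
\[
\sum_A\mu_n(A)\inf_Av^2\leq(1+\kappa)\|v\|_\omega^2+a\tau\int f_u^2\,dz .
\]
The triangle inequality and \eqref{eq:var} now yield \eqref{eq:norm}.
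\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pos}]
We check the hypotheses of Proposition \ref{prop:crit}. The cell averages of $\rho$ converge to $\rho$ in $L^1$, and by \eqref{eq:cells} so does $\rho_n$. The supports stay bounded and $|\rho_n^q-\rho^q|\leq|\rho_n-\rho|^q$, so (A) holds. For (B), take $f=\psi$ in \eqref{eq:var}:
\begin{equation}\label{eq:limsup}
\E_n(\psi)\leq\int\frac{\Ex|\psi(x+\eps\xi)-\psi(x)|^2}{\eps^2}\,d\omega_n(x)+\frac{\tau}{\eps^2}\int\psi^2dz\ \longrightarrow\ \int|\nabla\psi|^2d\omega .
\end{equation}
Condition (C) follows from \eqref{eq:energy} and
\[
\|v-\bar u\|_\omega^2\leq a\sum_im_ie_i+4\|u\|_\infty^2\sum_A|\omega_n(A)-\omega(A)| ,
\]
since $\sum_im_ie_i\leq\eps^2\E_n(u)$. Finally $\rho_n\leq2\|\rho\|_\infty+1$ for large $n$, which gives (D).

Now let $q=1$. Approximating a basis in $\mathcal G$, we can compute $\lambda_k$ from $k$-dimensional spaces of smooth functions with energy $\int|\nabla\psi|^2d\omega$. The upper bound in \eqref{eq:limsup} is a quadratic form, so it converges uniformly on the unit sphere of such a space. Hence $\limsup\lambda_k^n\leq\lambda_k<\infty$.

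Conversely, let $u$ be a unit vector in the span of the first $k$ eigenvectors of $-Q_n$. Lemma \ref{lem:comp} gives $\|v\|_\omega\geq1-o(1)$ and $\E(v)\leq(1+o(1))\lambda_k^n$, uniformly in $u$. Since $u\mapsto v$ is linear, $\lambda_k\leq(1+o(1))\lambda_k^n$. This proves (i).

For (ii), let $\Pi_n$ project onto the first two eigenvectors. For an orthonormal pair $u^1,u^2$, expansion in eigenvectors gives
\[
\E_n(u^1)+\E_n(u^2)\geq\lambda_1^n+\lambda_2^n+(\lambda_3^n-\lambda_2^n)\sum_{l=1,2}\|(I-\Pi_n)u^l\|_n^2 .
\]
Choose a smooth $\psi$ with $\|\psi-\phi\|_\omega<h$ and $\int|\nabla\psi|^2d\omega<\lambda_2+h$, and apply this inequality to the orthonormalization of $(1,\psi)$. Use (i), \eqref{eq:limsup} and the law of large numbers, and let $h\to0$. We obtain $\|(I-\Pi_n)1\|_n\to0$ and $\|(I-\Pi_n)\phi\|_n\to0$. Since $1$ and $\phi$ are asymptotically orthonormal, (ii) follows.
\end{proof}

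\section{Hidden structure and the blue sky problem}\label{sec:neg}

In the blue sky problem of \cite{CGS}, a horizontal and a vertical cut of a rectangle compete. We show that for $\beta\neq1/2$ the winner can depend on structure that no algorithm detects.

\subsection{A diagonal argument}

Let $t_k:=4^{-k}$ and $S_k:=\{x\in\Omega:t_k<x_1<2t_k\}$. A \emph{scheme} consists of a function $r_0$ on $\Omega$ and, for each $k$, functions $\bar r_k$ and $r_{k,j}$ on $S_k$ with $r_{k,j}\to\bar r_k$ weakly-$*$ in $L^\infty$ as $j\to\infty$. All take values in $[0,2]$. Given $k_0\geq2$, we form two kinds of densities by modifying $r_0$ and then normalizing.
\begin{itemize}
\item A \emph{complete} density uses an infinite sequence $k_0\leq k_1<k_2<\cdots$. On each $S_{k_l}$ it replaces $r_0$ by some $r_{k_l,j_l}$.
\item A \emph{decoy} uses a finite sequence $k_0\leq k_1<\dots<k_m$. It makes such replacements for $l<m$, and on $S_{k_m}$ it replaces $r_0$ by $\bar r_{k_m}$.
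\end{itemize}
We require $\int_{\{x_1>1/2\}}r_0>0$, so that the normalizing constants are bounded above and below.

\begin{lemma}\label{lem:diag}
Let $T_n:\Omega^n\to[0,1]$ be measurable. If $\Ex_\rho T_n\to0$ for every decoy $\rho$, then $\liminf\Ex_\rho T_n=0$ for some complete density $\rho$.
\end{lemma}

\begin{proof}
We choose $k_l$, $n_l$, $j_l$ in this order, starting from $n_0=1$. Take $k_l>k_{l-1}$ with $n_{l-1}t_{k_l}\leq1/l$. The choices made so far define a decoy with last index $k_l$. Take $n_l>n_{l-1}$ such that $\Ex T_{n_l}<1/l$ under this decoy.

Now replace $\bar r_{k_l}$ by $r_{k_l,j}$. As $j\to\infty$ the resulting densities are uniformly bounded and converge weakly-$*$ to the decoy. The same holds for their $n_l$-fold tensor powers, because product functions span a dense subspace of $L^1$. So for some $j_l$ the new density $\rho_l$ still has $\Ex_{\rho_l}T_{n_l}<1/l$.

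Let $\rho$ be the complete density given by all these choices. Before normalization, $\rho$ and $\rho_l$ differ only in $\{0<x_1<2t_{k_{l+1}}\}$. Therefore $\Ex_\rho T_{n_l}\leq1/l+Cn_lt_{k_{l+1}}\to0$.
\end{proof}

\begin{proposition}\label{prop:scheme}
For every $q\in[0,\infty)$ with $q\neq1$, there are a scheme, an index $k_0$ and a constant $c>0$ with the following properties. All complete densities and decoys are continuous on $\Omega$ and even in $x_2$, and they satisfy $\lambda_2<\lambda_3$. Moreover:
\begin{enumerate}[label=(\alph*)]
\item Complete densities have $\lambda_2\geq c$, and, for one choice of sign, $\sign\phi=\pm\sign x_2$ outside a set of $\mu$-measure at most $1/10$.
\item Decoys have $\lambda_2\leq c/2$, and $\sign\phi$ agrees with a $\{-1,1\}$-valued function of $x_1$ outside a set of $\mu$-measure at most $1/10$.
\item If $q=0$ or $q>1$, there are $t>0$ and $f,g\in C_c(\R^d)$ such that $\int fP_tg\,d\mu$ is at least $c$ for complete densities and at most $c/2$ for decoys.
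\end{enumerate}
\end{proposition}

\begin{proof}[Proof of the negative half of Theorem \ref{thm:main}]
Suppose that $\hat\lambda$, $\hat u$ or $\hat y$ is consistent in one of the excluded cases. Consider, respectively, the event
\[
\hat\lambda>\frac{3c}4,\qquad \frac1n\sum_if(X_i)\hat u_i>\frac{3c}4,\qquad \Big|\frac1n\sum_i\hat y_i\sign(X_{i,2})\Big|>\frac12 .
\]
Its probability tends to $1$ under every complete density and to $0$ under every decoy. For the third event, the statistic is at least $4/5-o(1)$ in the first case. It is at most $1/5+o(1)$ in the second, because by symmetry $\sign x_2$ is orthogonal to all functions of $x_1$. Taking $T_n$ to be the conditional probability of the event given the data contradicts Lemma \ref{lem:diag}.
\end{proof}

It remains to prove Proposition \ref{prop:scheme}. Fix a smooth even function $\chi$, nonincreasing on $[0,\infty)$, equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. For parameters $\ell_k\leq t_k/4$ and $\theta_k\leq1/4$, let
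\[
z_k:=\tfrac32t_k,\qquad\chi_k(x):=\chi\Big(\frac{x_1-z_k}{\ell_k}\Big),\qquad \pi_k(y):=\chi\Big(\frac{\dist(y,\mathbb Z)}{\theta_k}\Big).
\]
The periodic function $\pi_k$ has mean $\bar\pi_k\in[\theta_k,2\theta_k]$. We use only integers $j\geq1/\ell_k$. Multiplying $\rho$ by a constant does not change $L$, so we work with the unnormalized density $r$ and the weight $W:=r^q$.

\subsection{Hidden channels: $q>1$}

Let $\gamma$ be continuous, even and nondecreasing on $[0,2]$, with $\gamma=\nu$ on $[0,1/2]$ and $\gamma=1$ on $[1,2]$. The small constant $\nu>0$ is fixed below. Take $\theta_k:=\frac14t_k^{2/(q-1)}$, $\ell_k:=\theta_kt_k$, and
\[
r_0:=|x_1|^{1/(2q)}\gamma(x_2),\qquad r_{k,j}:=r_0\big(1-\chi_k+\chi_k\pi_k(jx_2)\big),\qquad\bar r_k:=r_0(1-\chi_k+\chi_k\bar\pi_k).
\]
Thus $\gamma$ creates a horizontal valley. Each $r_{k,j}$ is a vertical wall pierced by fine channels, and $\bar r_k$ is a vertical wall of low density. Since $r\leq r_0$, the densities are continuous also at $x_1=0$.

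\begin{lemma}\label{lem:poinc}
Let $\Omega^+:=\Omega\cap\{x_2>0\}$. There is $C_0$, independent of $\nu$ and of all choices, such that for every smooth $\psi$,
\begin{equation}\label{eq:poinc}
\min_\varsigma\int_{\Omega^+}|\psi-\varsigma|^2W\leq C_0\int_{\Omega^+}|\nabla\psi|^2W .
\end{equation}
For a complete density, $\varsigma$ ranges over the constants. For a decoy with last index $k$, it ranges over the functions that are constant on each side of $\{x_1=z_k\}$.
\end{lemma}

\begin{proof}
Write $\mathsf e^2$ for the integral on the right. Let $Y:=[1,2]\times[0,1]^{d-2}$, and let $\bar\psi(t)$ be the mean of $\psi(t,\cdot)$ over $Y$. Let $I$ be $[-1,1]$ with the modified layers $\{|t-z_k|<\ell_k\}$ removed.

\emph{Step 1: slices.} For $t\in I$ the weight on the slice $\{x_1=t\}$ is $|t|^{1/2}\gamma(x_2)^q$. Use the Poincar\'e inequality on $Y$, and compare a point with $x_2\in[0,1]$ to its translate at height $x_2+1$. Since $\gamma$ is nondecreasing, this gives, on the slice of $\Omega^+$,
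\[
\int|\psi(t,\cdot)-\bar\psi(t)|^2W\leq C\int|\nabla\psi(t,\cdot)|^2W .
\]

\emph{Step 2: slice means.} By Cauchy-Schwarz, $\int_I|\bar\psi'|\leq(\int_{-1}^1|t|^{-1/2}dt)^{1/2}\,\mathsf e=2\mathsf e$. Consider next a layer carrying $r_{k,j}$, and drop the index $k$ from $z,\ell,\theta$. Let $Y'\subset Y$ be the set where $\dist(jx_2,\mathbb Z)\leq\theta/2$. It has measure $\theta$. Let $\psi^*(t)$ be the mean of $\psi(t,\cdot)$ over $Y'$. We have $W\geq t_k^{1/2}$ on the collars $\{\ell<|t-z|<2\ell\}\times Y$ and on the channels $\{|t-z|<2\ell\}\times Y'$.

Comparing means period by period gives
\[
|\bar\psi(t)-\psi^*(t)|\leq j^{-1}\int_Y|\partial_2\psi(t,\cdot)|\leq\ell\int_Y|\nabla\psi(t,\cdot)| .
\]
So the average of $|\bar\psi-\psi^*|$ over either collar is at most $\ell^{1/2}t_k^{-1/4}\mathsf e$. The oscillation of $\bar\psi$ on either collar obeys the same bound. The oscillation of $\psi^*$ on $\{|t-z|<2\ell\}$ is at most $2(\ell/\theta)^{1/2}t_k^{-1/4}\mathsf e$. Altogether
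\[
|\bar\psi(z+\ell)-\bar\psi(z-\ell)|\leq6(\ell/\theta)^{1/2}t_k^{-1/4}\mathsf e=6t_k^{1/4}\mathsf e ,
\]
which is summable in $k$. Hence $|\bar\psi-\varsigma|\leq C\mathsf e$ on $I$ for an admissible $\varsigma$. With Step 1 this bounds the part of \eqref{eq:poinc} where $x_1\in I$.

\emph{Step 3: layers.} Let $x$ lie in a modified layer of either kind. Translate it horizontally by $\ell_k$, away from $z_k$, to a point $x'$. Then $x'_1\in I$ and $\varsigma(x')=\varsigma(x)$. Along the segment $[x,x']$ the factor $r/r_0$ is nondecreasing, so $W\geq W(x)/2$ there. Therefore
\[
W(x)|\psi(x)-\varsigma(x)|^2\leq4W(x')|\psi(x')-\varsigma(x')|^2+4\ell_k\int_{[x,x']}|\partial_1\psi|^2W .
\]
Integrate in $x$ and sum over the layers, whose enlargements are disjoint.
\end{proof}

We now prove Proposition \ref{prop:scheme} for $q>1$. The operator $L$ splits into an even and an odd part in $x_2$, and \eqref{eq:poinc} extends to the domain of $\E$. An odd $\psi$ vanishes at $x_2=0$, so its norm on $\{|x_1|\geq1/2\}$ is at most $C_\nu\mathsf e$. The values of the optimal $\varsigma$ then obey a bound of the same form. Hence the odd spectrum is bounded below by some $c_\nu>0$, for complete densities and decoys alike. We also note that $\mu(B)\leq C(\int_BW)^{1/q}$ for every $B\subset\Omega$, by H\"older's inequality.

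For a complete density, \eqref{eq:poinc} shows that each parity has at most one min-max value below $1/C_0$. The even one is $0$. An odd function of $x_2$ equal to $\pm1$ for $|x_2|\geq1/2$ has Rayleigh quotient at most $C\nu^q$. For small $\nu$ it follows that $c_\nu\leq\lambda_2\leq C\nu^q<\lambda_3$ and that $\phi$ is odd. By \eqref{eq:poinc}, on $\Omega^+$ the function $\phi$ is within $C\nu^{q/2}$ of a constant in $L^2(W)$, and this constant is bounded away from zero. Fixing $\nu$ small enough gives (a).

For a decoy with last index $k$, let $\zeta(x_1)$ increase smoothly from $0$ to $1$ across $\{|x_1-z_k|\leq\ell_k/2\}$. There $W\leq(2\theta_k)^q$, so
\[
\E(\zeta)\leq C\theta_k^q/\ell_k\leq Ct_k .
\]
Both sides of the wall have weight bounded below, so $\lambda_2\leq Ct_k$. On the other hand $\lambda_3\geq\min(c_\nu,1/C_0)$. For large $k_0$, therefore, $\lambda_2<\lambda_3$ and $\phi$ is even. By \eqref{eq:poinc} it is within $Ct_k^{1/2}$ of a step function of $x_1$. Since $\phi$ has mean zero and norm one, both values of the step function are bounded away from zero. This gives (b).

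For (c), take nonzero $f,g\geq0$ supported in the interiors of $[-1,-1/2]\times Y$ and $[1/2,1]\times Y$, respectively. For complete densities, $P_tg$ converges in $L^2(\omega)$ to the mean of $g$ at rate $e^{-c_\nu t}$. So $\int fP_tg\,d\mu$ is uniformly bounded below at some fixed $t$. For decoys, $g\leq\|g\|_\infty\zeta$ and $f\zeta=0$, so
\[
\int fP_tg\,d\mu\leq\|g\|_\infty\int f(P_t\zeta-\zeta)\,d\mu\leq C\|P_t\zeta-\zeta\|_\omega\leq C\sqrt{t\,\E(\zeta)} .
\]
We first fix $c$ and then take $k_0$ large.

\subsection{Hidden support: $q=0$}

Take $\ell_k:=t_k/4$ and
\[
r_0:=|x_1|,\qquad r_{k,j}:=r_0(1-\chi_k+\chi_k/j),\qquad \bar r_k:=r_0(1-\chi_k).
\]
For a complete density, $\omega$ is Lebesgue measure on $\Omega$. Thus $\lambda_2=(\pi/4)^2<\lambda_3$, and $\phi$ is a multiple of $\sin(\pi x_2/4)$. For a decoy, $\omega$ is Lebesgue measure on two boxes separated by a gap. Then $\lambda_2=0<\lambda_3$, and $\phi$ is a step function of $x_1$. With $f,g$ as above, $\int fP_1g\,d\mu$ is uniformly positive in the first case and zero in the second.

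\subsection{Hidden loss of mass: $0<q<1$}

Let $p:=3/(1-q)$, $\ell_k:=t_k/4$, $\theta_k:=t_k^p$, and
\[
r_0:=(x_1)_+^{p/q},\qquad r_{k,j}:=r_0+k^{-1}\chi_k\pi_k(jx_1),\qquad\bar r_k:=r_0+k^{-1}\chi_k\bar\pi_k .
\]
The weight depends only on $t=x_1\in[0,1]$, and $W(t)\geq t^p$. So $L$ is the tensor sum of a one-dimensional operator $L_1$ and the Neumann Laplacian in the other variables. By Cauchy-Schwarz,
\begin{equation}\label{eq:hardy}
|\psi(t)-\psi(1)|^2\leq t^{1-p}\int_0^1|\psi'|^2W .
\end{equation}

For a complete density, $W\leq t^p+\1_B$, where $B$ is the set on which $r\neq r_0$. It meets $(t_k,2t_k)$ in measure at most $2\theta_kt_k$. Hence
\[
\int_0^1t^{1-p}W\,dt\leq\frac12+2\sum_kt_k^2<1 .
\]
By \eqref{eq:hardy}, $L_1$ has spectral gap at least $1$. Again $\lambda_2=(\pi/4)^2<\lambda_3$, and $\phi$ is a multiple of $\sin(\pi x_2/4)$.

For a decoy with last index $k$, take a test function equal to $1$ on $[0,2t_k]$ and to $0$ on $[3t_k,1]$. Its energy is at most $Ct_k^{p-1}$, and its variance is at least $C^{-1}(\theta_k/k)^qt_k$. The gap of $L_1$ is therefore at most $Ck^qt_k^{p(1-q)-2}=Ck^qt_k$. Here $W=t^p$ near $0$, so \eqref{eq:hardy} shows that $L_1$ has compact resolvent. By uniqueness for the eigenvalue ODE with the no-flux condition at $t=1$, its eigenvalues are simple and its eigenfunctions have isolated zeros in $(0,1]$. For large $k_0$ we conclude that $\lambda_2<\lambda_3$ and that $\phi$ is an almost everywhere nonzero function of $x_1$.

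This completes the proof of Proposition \ref{prop:scheme} and of Theorem \ref{thm:main}.

\begin{remark}
For $q>0$, the obstruction to estimating eigenvalues disappears if a modulus of continuity of $\rho$ on $\Omega$ is known. A histogram then provides bounds $0\leq\rho^-\leq\rho\leq\rho^+$, valid for all large $n$, with $\|\rho^+-\rho^-\|_\infty\to0$. The min-max values of $\int_\Omega|\nabla\psi|^2(\rho^+)^q\big/\int_\Omega\psi^2(\rho^-)^q$ are at least $\lambda_k$, and testing on a fixed subspace shows that they converge to $\lambda_k$. In this sense continuity is the right class for Theorem \ref{thm:main}(ii).
\end{remark}

\section{Continuum limits of diffusion maps for vanishing densities}\label{sec:holder}

We now prove Theorem \ref{thm:holder}, so $q=2(1-\alpha)>1$. The matrix \eqref{eq:DM} fits the setting of section \ref{sec:crit} with
\[
m_i:=\sum_jc_{ij},\qquad \E_n(u)=\frac1{\sigma\eps^2}\sum_{i,j}c_{ij}(u_i-u_j)^2 .
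\]
We use two bounds valid for every $\rho\in\D$. The first follows from \eqref{eq:cells}. The second holds for every index set $J$ and follows from $2(d_id_j)^{-\alpha}\leq d_i^{-2\alpha}+d_j^{-2\alpha}$:
\begin{equation}\label{eq:deg}
d_i\leq C\big(\eps^{-d}\mu(B(X_i,2\eps))+b\big),\qquad\sum_{i,j\in J}c_{ij}\leq\frac1n\sum_{i\in J}d_i^{\,q-1}.
\end{equation}

\subsection{Convergence at the critical regularity}\label{sec:holderpos}

To prove Theorem \ref{thm:holder}(i) it suffices to take $s=2/q\in(0,2)$. We verify the hypotheses of Proposition \ref{prop:crit}.

\emph{Step 1: the resolved region.} For fixed $R$, the set $\{0<\rho<(R\eps)^s\}$ has Lebesgue measure $o(1)$, and $\rho^q\leq R^2\eps^2$ on it. We can therefore choose $R_n\to\infty$ so slowly that $R_n\eps\to0$ and that $G:=\{\rho\geq(R_n\eps)^s\}$ satisfies
\begin{equation}\label{eq:bad}
\omega(\R^d\setminus G)=o(\eps^2).
\end{equation}
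We claim that, uniformly in $x\in G$ and $y\in B(x,5\eps)$,
\begin{equation}\label{eq:flat}
\rho(y)=(1+o(1))\rho(x).
\end{equation}
For $s\leq1$ this is immediate. For $s>1$, use $0\leq\rho(x+z)\leq\rho(x)+\nabla\rho(x)\cdot z+C|z|^s$, with $z$ of length $\rho(x)^{1/s}$ pointing against the gradient. This gives the Glaeser-type bound $|\nabla\rho|\leq C\rho^{1-1/s}$, and \eqref{eq:flat} follows from Taylor's formula.

Since $b=o(\eps^s)$, \eqref{eq:cells} and \eqref{eq:flat} give $\mu_n(A)=(1+o(1))\delta^d\rho(x)$ for all cells $A\subset B(x,5\eps)$ with $x\in G$. Sums over neighbors are thus Riemann sums of mesh $\delta/\eps\to0$, and the omitted diagonal term is $O(1/(n\eps^d))=o(\eps^s)$. We obtain $d_i=(1+o(1))\rho(x)$ for $X_i\in B(x,3\eps)$. In turn, for $X_i\in B(x,2\eps)$,
\begin{equation}\label{eq:local}
m_i=(1+o(1))\frac{\rho(x)^{q-1}}n,\qquad\sum_jc_{ij}(X_j-X_i)^{\otimes2}=\eps^2m_i(\sigma I+o(1)).
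\end{equation}

\emph{Step 2: conditions (A), (B) and (D).} Fix $h>0$. For large $n$ we have $\{\rho\geq h\}\subset G$, so \eqref{eq:local} gives (D). Neighbors of points with $\rho<h$ have $\rho<2h$. By \eqref{eq:deg},
\[
\sum_{i:\ \rho(X_i)<h}m_i\leq Ch^{q-1}.
\]
These points therefore contribute $O(h^{q-1})$ to $\omega_n$, and to $\E_n(\psi)$ for smooth $\psi$. On cells meeting $\{\rho\geq h\}$, \eqref{eq:local} gives $\omega_n(A)=(1+o(1))\omega(A)$, and each point there contributes $m_i(|\nabla\psi(X_i)|^2+o(1))$ to $\E_n(\psi)$. Letting $h\to0$ proves (A) and (B).

\emph{Step 3: condition (C).} Let $\vartheta:=(\delta/\eps)^{1/2}$ and $\eps':=\eps/(1+\vartheta)$. Suppose that $x$ shares a cell with $X_i$, that $y$ shares a cell with $X_j$, and that $i\neq j$. If $|x-y|\geq2\sqrt d\,\delta/\vartheta$, then $|X_i-X_j|/\eps\leq|x-y|/\eps'$. Otherwise $|X_i-X_j|/\eps=o(1)$. Since $\eta$ is nonincreasing and continuous at $0$, in both cases
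\begin{equation}\label{eq:kernel}
(\eps')^{-d}\eta(|x-y|/\eps')\leq(1+o(1))w_{ij}.
\end{equation}

Given $u$, set
\[
\Theta(x):=\int\eta(|z|)\,|\bar u(x+\eps'z)-\bar u(x)|^2dz .
\]
Let $x\in G$ and $|y-x|\leq\eps$, with $x\in A$ and $y\in A'$. By Jensen's inequality, $|\bar u(y)-\bar u(x)|^2$ is at most the average of $(u_i-u_j)^2$ over $X_i\in A$, $X_j\in A'$, with weights $m_im_j/(\omega_n(A)\omega_n(A'))$. By Step 1,
\[
\delta^{2d}\rho(x)^q\frac{m_im_j}{\omega_n(A)\omega_n(A')}=(1+o(1))\frac{\rho(x)^{q-2}}{n^2}=\frac{1+o(1)}{n^2(d_id_j)^\alpha}.
\]
Summing over pairs of cells and using \eqref{eq:kernel}, we find
\begin{equation}\label{eq:theta}
\int_G\Theta\,d\omega\leq(1+o(1))\,\sigma\eps^2\E_n(u).
\end{equation}

The kernel $\Xi(z):=\sigma^{-1}\int_{|z|}^\infty t\eta(t)\,dt$ satisfies $\nabla\Xi=-z\eta(|z|)/\sigma$, $\int\Xi=1$ and $\Xi(z)\leq\eta(|z|)/\sigma$. Let $v(x):=\int\Xi(z)\bar u(x+\eps'z)dz$. It is continuously differentiable with compact support, so $\E(v)\leq\int|\nabla v|^2d\omega$. Moreover
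\[
\nabla v(x)=\frac1{\sigma\eps'}\int z\,\eta(|z|)\big(\bar u(x+\eps'z)-\bar u(x)\big)dz .
\]
Cauchy-Schwarz, applied to each directional derivative and to $v-\bar u$, gives
\[
|\nabla v|^2\leq\frac{\Theta}{\sigma(\eps')^2},\qquad|v-\bar u|^2\leq\frac\Theta\sigma .
\]
On $G$ we use \eqref{eq:theta}. Off $G$ we use $\Theta\leq4\|u\|_\infty^2$ and \eqref{eq:bad}. This proves (C), and with it Theorem \ref{thm:holder}(i). \qed

\subsection{Failure below the critical regularity}

We now prove Theorem \ref{thm:holder}(ii). Let $sq<2$. Increasing $s$ slightly if necessary, we assume $s\neq1$. We build two interlocking trees that communicate through very many small necks. At selected scales the necks are narrower than the bandwidth, and the graph underestimates their conductance.

\emph{Step 1: the template.} Choose an integer $M$ so large that, with $r:=1/(40M)$,
\[
\Lambda:=M^2r^{sq}>1 .
\]
Constants below may depend on $M$. Let $\mathsf R:=[-4,4]\times[-1,1]$. There are homotheties $T_1,\dots,T_{M^2}$ of ratio $r$, and connected open polygons $U^-,U^+\subset\mathsf R$ with disjoint closures, such that:
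\begin{enumerate}[label=(T\arabic*)]
\item $U^\pm\setminus[-1,1]^2$ is the stem $\{1<\pm x_1<4,\ |x_2|<1/2\}$;
\item the rectangles $T_a\mathsf R$ are disjoint and lie in $(-1,1)^2$;
\item the closure of $U^\pm$ meets $T_a\mathsf R$ exactly in $T_a(\mathsf R\cap\{\pm x_1\geq3\})$.
\end{enumerate}
To see this, arrange the small rectangles in a centered $M\times M$ array, with horizontal period $12r$ and vertical period $3r$. Run a vertical tooth of width $2r$ along the left ends of each column, and another along the right ends. Join the left teeth by a bar below the array and the right teeth by a bar above it. Then connect the two bars to the left and right stems.

For a word $w=a_1\cdots a_j$ of length $|w|=j$, write $T_w:=T_{a_1}\circ\dots\circ T_{a_j}$. Let
\[
\mathsf U:=\bigcup_wT_w(U^-\cup U^+),\qquad\Sigma_j:=\bigcup_{|w|<j}T_wU^-\ \cup\ \bigcup_{|w|=j}T_w\big(U^-\cap\{x_1<-2\}\big).
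\]
There is $c_1\in(0,1/32]$, independent of $j$, with the following property.
\begin{enumerate}[label=(T4)]
\item If a point of $\Sigma_j$ and a point of $\mathsf U\setminus\Sigma_j$ are within $c_1r^j$ of each other, then they lie in the left stem of one $T_wU^-$ with $|w|=j$, on opposite sides of $T_w\{x_1=-2\}$.
\end{enumerate}
Indeed, let the two points belong to pieces with words $w$ and $w'$, where $|w|\leq j$. If neither word extends the other, (T2) separates the points. If one strictly extends the other, (T1) and (T3) do. If $w=w'$, either $\dist(U^-,U^+)>0$ separates them or we are in the stated case. Each separation is a fixed multiple of $r^l$ for some $l\leq j$.

\emph{Step 2: the density.} Choose sample sizes $n_1<n_2<\cdots$, and define $j_k$, $\theta_k$ and $A_k$ by
\begin{equation}\label{eq:neckpar}
c_1r^{j_k+1}<\eps_{n_k}\leq c_1r^{j_k},\qquad\theta_k:=\tfrac14k^{-5/(q-1)},\qquad\theta_kA_k^q=k^4\Lambda^{-j_k}.
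\end{equation}
We let $n_k$ grow so fast that $1\leq j_1<j_2<\cdots$ and $A_k\leq\theta_k^2$. Let $\varphi\geq0$ be a smooth function on $\R^2$ that is positive exactly on $U^-\cup U^+$. Set $\varphi_j:=\varphi$ unless $j$ is one of the $j_k$. With $\chi$ as in section \ref{sec:neg}, set
\[
\varphi_{j_k}:=\big(1-\chi(4(x_1+2))\big)\varphi+A_k\,\chi(x_1+2)\,\chi(x_2/\theta_k).
\]
This replaces a piece of the left stem by a neck of width about $\theta_k$ and height $A_k$. The $\varphi_j$ and their first two derivatives are uniformly bounded. Define
\[
F:=\sum_{j\geq0}r^{sj}\sum_{|w|=j}\varphi_j\circ T_w^{-1}.
\]
The terms of level $j$ have disjoint supports, so their sum has derivatives of order $l=0,1,2$ bounded by $Cr^{(s-l)j}$. Splitting the series at $r^j\approx|x-y|$ shows that $F\in C^s$, since $s\in(0,2)\setminus\{1\}$.

Let $\rho$ be the normalized product of $F(x_1,x_2)$ and a smooth, nonnegative, compactly supported function of $x_3,\dots,x_d$ that equals $1$ near $[0,1]^{d-2}$.

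\emph{Step 3: the Fokker-Planck flow joins the trees.} Let $D^\pm$ be the disc of radius $1/4$ about $(\pm7/2,0)$, and write $\psi_D$ for the Lebesgue mean of $\psi$ over $D$. We claim that for all smooth $\psi$ on $\R^2$ and all $a$,
\begin{equation}\label{eq:cellres}
|\psi_{D^\pm}-\psi_{T_aD^\pm}|^2\leq C\varrho_j\int|\nabla\psi|^2\varphi_j^q ,
\end{equation}
where $\varrho_{j_k}:=1/(\theta_kA_k^q)$ and $\varrho_j:=1$ at the other levels.

When there is no neck, this is the Poincar\'e inequality on a fixed connected Lipschitz domain that contains all these discs and is compactly contained in $U^\pm$. When there is a neck, apply it on two such domains, one on each side of $\{|x_1+2|<1/4\}$. Choose them to contain the end pieces $\{1/4<|x_1+2|<1/2,\ |x_2|<\theta_k/2\}$. Passing from the mean over a domain to the mean over its end piece costs a factor $C/\theta_k$ in \eqref{eq:cellres}. Passing between the two end pieces along horizontal segments, on which $\varphi_{j_k}\geq A_k$, costs $C/(\theta_kA_k^q)$. This proves the claim.

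Let $a_j^\pm$ be the average of $\psi_{T_wD^\pm}$ over the $M^{2j}$ words of length $j$. Apply \eqref{eq:cellres} to $\psi\circ T_w$ and average. The planar Dirichlet integral is scale invariant, so
\[
|a_j^\pm-a_{j+1}^\pm|^2\leq C\varrho_j\Lambda^{-j}\int|\nabla\psi|^2F^q .
\]
By \eqref{eq:neckpar}, $\sum_j(\varrho_j\Lambda^{-j})^{1/2}\leq\sum_j\Lambda^{-j/2}+\sum_kk^{-2}<\infty$. Also $a_j^+-a_j^-\to0$, by continuity of $\psi$. Put $\hat D^\pm:=D^\pm\times[0,1]^{d-2}$. Summing in $j$, integrating in the remaining variables and passing to the closure, we obtain
\begin{equation}\label{eq:link}
|u_{\hat D^+}-u_{\hat D^-}|^2\leq C\,\E(u)\qquad\text{for all }u\in L^2(\omega).
\end{equation}

Let $g\geq0$ be continuous, nonzero and supported in $\hat D^+$. As $t\to\infty$, $P_tg$ converges to the projection $g_\infty$ of $g$ onto the kernel of $L$. Since $\E(g_\infty)=0$, this function is constant on each of $\hat D^\pm$, and the two constants agree by \eqref{eq:link}. They are positive, because $\langle g_\infty,1\rangle_\omega=\langle g,1\rangle_\omega>0$ and hence $\langle g,g_\infty\rangle_\omega=\|g_\infty\|_\omega^2>0$. So we can fix $t$ with
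\begin{equation}\label{eq:cross}
\int_{\hat D^-}(P_tg)^2d\mu>0 .
\end{equation}

\emph{Step 4: the graph separates them.} Let $n=n_k$, $j=j_k$ and $\Sigma:=\Sigma_j\times\R^{d-2}$. Then $\eps$ is comparable to $r^j$. Let $J$ be the set of endpoints of edges leaving $\Sigma$. By (T4), each such point lies within $\eps$ of the middle section of one of the $M^{2j}$ necks of level $j$. Within $3\eps$ of that section only the neck contributes to $F$. So there $\rho\leq CA_kr^{sj}$, and $\rho$ vanishes outside a strip of width $C\theta_k\eps$. By \eqref{eq:cells} and \eqref{eq:deg},
\[
\frac{\#J}n\leq CM^{2j}\eps^2(\theta_kA_kr^{sj}+b),\qquad\max_{i\in J}d_i\leq C(\theta_kA_kr^{sj}+b).
\]
The second bound in \eqref{eq:deg}, together with $M^{2j}\leq r^{-2j}\leq\eps^{-2}$, gives
\[
\E_n(\1_\Sigma)\leq CM^{2j}(\theta_kA_kr^{sj}+b)^q\leq C\big(\Lambda^j\theta_k^qA_k^q+b^q/\eps^2\big)=C\big(k^4\theta_k^{q-1}+b^q/\eps^2\big).
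\]
This tends to $0$ by \eqref{eq:neckpar} and \eqref{eq:scales}.

We have $\hat D^-\subset\Sigma$ and $g\leq\|g\|_\infty(1-\1_\Sigma)$. Writing $Q=Q_\alpha^{rw}$, it follows that $0\leq e^{tQ}g\leq\|g\|_\infty(\1_\Sigma-e^{tQ}\1_\Sigma)$ on $\hat D^-$. There $m_i\geq c/n$, as in \eqref{eq:local}, because $\rho$ is continuous and positive near $\hat D^-$. Hence, almost surely along $n=n_k$,
\[
\frac1n\sum_{X_i\in\hat D^-}(e^{tQ}g)_i^2\leq C\|\1_\Sigma-e^{tQ}\1_\Sigma\|_n^2\leq Ct\,\E_n(\1_\Sigma)\to0 .
\]
By \eqref{eq:cross} and the law of large numbers, the sum in \eqref{eq:conv} stays bounded away from zero along this subsequence. This proves Theorem \ref{thm:holder}(ii). \qed

\begin{remark}
Theorem \ref{thm:holder} concerns the dynamics. It does not assert convergence of the eigenvalues of $Q_\alpha^{rw}$, which small graph components in regions of low density can spoil. Also, \eqref{eq:conv} compares the rows of $e^{tQ}$ with their continuum counterparts through test functions. It therefore controls $k$-means objectives built from finitely many such features, but not the objective built from the $\ell^2$ distance between rows, which is the one used in the experiments of \cite{CGS}.
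\end{remark}

\end{document}
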